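# Deep Clustering with Noisy Pairwise Annotations Beyond Realizability: Minimax Rates and Annotation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep constrained clustering (DCC) learns cluster memberships from noisy judgments of whether two samples are similar. Its existing guarantee under unknown annotator confusion needs infinitely many annotations, a network that computes every membership exactly, and the same confusion for all samples. This work determines what can be learned from $M$ random pairs among $N$ samples when the features only partly explain the memberships.

For sufficiently scattered mixed memberships, we find the minimax rate for every $M\le N^2$ and attain it by volume maximization. The error beyond that of supervised learning has order $(\log\log N/\log N)^2$ at $M=N$, and order $\sqrt{N/M}\,(\log N)^{-3/2}$ for $M\ge N\log N$. For hard clusters, no geometric condition is needed, and learning is possible exactly when $M\gg N^{1/2}$. Smooth instance-dependent confusion moves this threshold to $N^{2/3}$, and $N$ noisy pairs then give the same minimax rate as $N$ clean class labels.

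## 1. Introduction

Asking whether two images show the same kind of object is easier than asking for their classes. DCC trains a network on such answers (Hsu et al., 2019). Nguyen, Ibrahim and Fu (2023) showed that a logistic loss with a volume criterion identifies the memberships even when the annotator's confusion matrix is unknown. They left two questions open: how volume-based learning scales with the sample size, and how to handle confusion that varies across samples.

Their theorem also assumes *realizability*: each membership is exactly a network function of the features. Their experiments use frozen features, and accuracy stays below one even with clean annotations. Dropping realizability changes the problem. We show that no loss that scores one pair at a time can then identify the memberships, with or without a volume regularizer. The missing information lies in the dependence among annotations that share a sample.

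**Contributions.** We answer both questions without realizability, with matching upper and lower bounds.

| Memberships | Unknown confusion | Learnable exactly when | Optimal error |
|---|---|---|---|
| Mixed, scattered | Constant | $M\ge N^{1-o(1)}$ | $\varepsilon(M,N)$ |
| Hard | Constant | $M\gg N^{1/2}$ | $\sqrt N/M$ |
| Hard | $\beta$-smooth in $p$ features | $M\gg N^{2/3}$ | $(N^2/M^3)^{\beta/(2\beta+p)}$ |

Here

$$
\varepsilon(M,N)=\frac{\log^2(e+s)}{\log^2N}\,\min\{1,\sqrt s\},\qquad s=\frac{N\log N}{M}. \tag{1}
$$

The first two errors are added to the usual error of supervised learning over an arbitrary function class. The last two rows are written for $M\le N$ and saturate at $M=N$.

**Notation.** $\Delta$ is the probability simplex in $\mathbb R^K$, with vertices $e_k$ and center $\bar e$. Norms are Euclidean or Frobenius, $\sigma_K$ is the $K$th singular value, $W^+$ is the pseudoinverse, and $\Pi$ is a permutation matrix. The positive constants $c,C$ may change between lines and never depend on $M$ or $N$. We take $N\ge3$ and $1\le M\le N^2$, and write

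$$N_r=N\min\{1,M/N\}^r .$$

This is the order of the number of samples that appear in at least $r$ annotations.

## 2. Background

**Problem Setting.** Sample $i$ has features $x_i\in\mathcal X$ and a hidden membership $m_i\in\Delta$. Memberships are *hard* if they are vertices of $\Delta$. The learner sees all features and $M$ annotations $(i_t,j_t,y_t)$, where $y_t=1$ means "similar."

**Existing Guarantees.** Nguyen et al. (2023) draw $y_t$ with mean $\langle Am_{i_t},Am_{j_t}\rangle$, where $A$ is column-stochastic. Among the minimizers of the logistic loss, they maximize $\det\sum_i f(x_i)f(x_i)^\top$. Their analysis uses the *sufficiently scattered condition* (SSC). A finite matrix $H$ with columns in $\Delta$ satisfies the SSC if

1. $\operatorname{cone}(H)\supseteq\{z:\sqrt{K-1}\,\|z\|\le\mathbf 1^\top z\}$, and
2. the only orthogonal matrices $O$ with $\operatorname{cone}(H)\subseteq\operatorname{cone}(O)$ are permutations.

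**Challenges.** Their SSC results hold as $M\to\infty$. Their finite-sample membership bound needs anchor samples and $A=I$, and becomes informative at $M\gtrsim N^2/K^2$. Their experiments have $M\le N$. At that budget, a typical sample has too few annotations for its membership to be estimated, so a perturbation bound for matrix factorization does not suffice.

## 3. Volume Maximization Revisited: Finite-Sample Rates

### 3.1 A Generative Model of Annotations

Let $(x_i,m_i)$ be i.i.d. from an unknown law on $\mathcal X\times\Delta$. Independently, let $(i_t,j_t)$ be i.i.d. uniform ordered pairs of distinct indices. Given the samples and pairs, the labels are independent, with

$$
y_t\sim\mathsf{Bernoulli}(\langle a_{i_t},a_{j_t}\rangle),\qquad a_i=A(x_i)m_i. \tag{2}
$$

The column-stochastic matrix $A(x)$ is unknown. It is constant except in Section 4.2. The target is $f^\natural(x)=\mathbb E[m\mid x]$, and the model of Nguyen et al. is the case $m=f^\natural(x)$.

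For a membership function $f$ and a clustering rule $h:\mathcal X\to[K]$, define

$$
\operatorname{dist}(f,f^\natural)=\min_\Pi\|f-\Pi f^\natural\|_{L_2(\mathcal P_{\mathcal X})},\qquad
\operatorname{err}(h)=1-\max_\Pi\mathbb E\,[\Pi m]_{h(x)} .
$$

For hard clusters, $\operatorname{err}$ is one minus the clustering accuracy.

**Assumption 3.1 (Weakly Informative Features).** A map $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|\le1$ and a number $\gamma\in(0,1)$ are known. The matrix $G=\mathbb E[\phi(x)a^\top]$ satisfies $\sigma_K(G)\ge\gamma$, and $\sigma_K(A(x))\ge\gamma$ for all $x$.

For hard clusters and a constant invertible $A$, this asks only that the class means of $\phi$ be linearly independent. The classes may overlap heavily.

Let $\mathcal F$ be a class of maps $\mathcal X\to\Delta$, such as softmax networks, and let $\mathcal H$ be a class of clustering rules. Both are closed under relabeling. Put $\nu=\inf_{f\in\mathcal F}\operatorname{dist}(f,f^\natural)$. Let $R_{\mathcal F}$ be one plus the logarithm of the sup-norm covering number of $\mathcal F$ at radius $1/N$. Let $R_{\mathcal H}$ be one plus the VC dimension of $\{h^{-1}(1):h\in\mathcal H\}$. As usual, we assume that measurable empirical optimizers exist.

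### 3.2 From Pairs to Labels

Take disjoint sets $I_1,I_2,I_3\subset[N]$ of size $n=\lfloor N/3\rfloor$. Keep the first $M'\sim\mathsf{Poisson}(M/2)$ annotations. If $M'>M$, return an arbitrary answer. This event has probability at most $e^{-cM}$, so we analyze the procedure as if the annotation sequence were infinite.

For $i\in I_1\cup I_2$, each kept annotation $(i,j,y)$ with $j\in I_3$ gives a vector $y\phi(x_j)$. Call these vectors $v_{i1},\dots,v_{iL_i}$. With $D=nM/(2N(N-1))\asymp M/N$, define

$$
U_{i,r}=D^{-r}\sum_{t_1,\dots,t_r\text{ distinct}}v_{it_1}\otimes\cdots\otimes v_{it_r},
\qquad
Z_i(\omega)=\prod_{t\le L_i}\Big(1+\frac{\mathrm i\langle\omega,v_{it}\rangle}{D}\Big).
$$

**Lemma 3.2.** Condition on the samples in $I_3$. Put $G_n=n^{-1}\sum_{j\in I_3}\phi(x_j)a_j^\top$ and $u_i=G_na_i$. The records $(x_i,m_i,v_{i1},\dots,v_{iL_i})$ are i.i.d. Given $(x_i,m_i)$, each $v_{it}$ has mean $u_i$, and for $r\le3$,

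$$
\mathbb EU_{i,r}=u_i^{\otimes r},\quad \mathbb E\|U_{i,r}\|^2\le \frac{Cn}{N_r},\quad
\mathbb EZ_i(\omega)=e^{\mathrm i\langle\omega,u_i\rangle},\quad \mathbb E|Z_i(\omega)|^2\le e^{\|\omega\|^2/D}.
$$

The proof is in Appendix A. The lemma lets us estimate the *distribution* of $u_i$ even when no single $u_i$ can be estimated.

Let $\mathcal W$ be the compact set of $d\times K$ matrices with columns in the unit ball and $\sigma_K\ge\gamma_0:=\gamma^2/(2K)$. For constant $A$, we have $u_i=Wm_i$ with $W=G_nA$. Since $\mathbb E\|G_n-G\|^2\le1/n$, the matrix $W$ lies in $\mathcal W$ except with probability $O(1/N)$. The matrix $F=\mathbb E[\phi(x)m^\top]$ also lies in $\mathcal W$, because $G=FA^\top$.

Given an estimate $W^\star\in\mathcal W$, assign the surrogate label $\tilde m_i=(W^\star)^+v_{i1}$ to each $i\in I_2$ with $L_i\ge1$. Train on these samples:

$$
f^\star\in\arg\min_{f\in\mathcal F}\sum_i\|f(x_i)-\tilde m_i\|^2,\qquad
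h^\star\in\arg\max_{h\in\mathcal H}\sum_i[\tilde m_i]_{h(x_i)}. \tag{3}
$$

**Lemma 3.3.** Fix $\delta\in(0,1)$. Suppose $W^\star$ is computed from the records in $I_1$ and satisfies $\min_\Pi\|(W^\star)^+W-\Pi\|\le\eta$. Then, with conditional probability at least $1-\delta$,

$$
\begin{aligned}
\operatorname{dist}(f^\star,f^\natural)&\le\nu+C\sqrt{R_{\mathcal F}/N_1}+2\eta,\\
\operatorname{err}(h^\star)&\le\inf_{h\in\mathcal H}\operatorname{err}(h)+C\sqrt{R_{\mathcal H}/N_1}+2\eta,
\end{aligned}\tag{4}
$$

where $C$ depends only on $K,\gamma,\delta$.

See Appendix B. With $\eta=0$, these are the usual bounds for $N_1=\min\{M,N\}$ cleanly labeled samples. Thus $\eta$ measures the additional cost of pairwise annotation.

### 3.3 Performance Analysis

We use a quantitative population version of the SSC.

**Assumption 3.4 (SSC with Mass).** There are a matrix $H$ satisfying the SSC and a number $\kappa>0$ such that $\Pr(\xi^\top m\le\xi^\top z)\ge\kappa$ for every column $z$ of $H$ and every $\xi\in\mathbb R^K$.

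It suffices, for example, that each column of $H$ has probability at least $\kappa$. The remaining mass is arbitrary, and anchors are not required.

**The Learning Criterion.** Put

$$\Omega=\tfrac14\sqrt{D\log N},\qquad\tau=N^{-1/8},\qquad\tau_1=C_0(\delta N_2)^{-1/2},$$

where $C_0$ is a large absolute constant. Let $\bar U_r$ be the average of $U_{i,r}$ over $I_1$. Let $\hat\psi(\omega)$ be the average of $Z_i(\omega)\mathbb 1\{|Z_i(\omega)|\le N^{1/4}\}$ over $I_1$. Optimize over $W'\in\mathcal W$ and probability measures $\mu'$ on $\Delta$, with $\Sigma'=\mathbb E_{\mu'}[mm^\top]$:

$$
\begin{aligned}
\text{maximize}\quad&\det\Sigma'\\
\text{subject to}\quad&\|W'\mathbb E_{\mu'}m-\bar U_1\|+\|W'\Sigma'W'^\top-\bar U_2\|\le\tau_1,\\
&\big|\mathbb E_{\mu'}e^{\mathrm i\langle\omega,W'm\rangle}-\hat\psi(\omega)\big|\le\tau\quad\text{for all }\omega\in\mathcal N .
\end{aligned}\tag{5}
$$

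Here $\mathcal N$ is a smallest $\tau$-net of the ball of radius $\Omega$. The feasible set is compact. Let $(W^\star,\mu^\star)$ be a maximizer, or an arbitrary pair if the set is empty. The criterion does not use $H$ or $\kappa$.

**Theorem 3.5 (Finite-Sample Guarantee).** Let $A$ be constant, and let Assumptions 3.1 and 3.4 hold. With probability at least $1-\delta$, the estimators given by (5) and (3) satisfy (4) with $\eta=C\varepsilon(M,N)$. The constants depend only on $K,d,\gamma,H,\kappa,\delta$.

The proof is in Appendix C. It also shows that, for a fixed model in which the columns of $H$ merely lie in the support of $m$, the additional error tends to zero whenever $\varepsilon(M,N)$ does.

The rate cannot be improved, even with known confusion and a constant fraction of anchors. Let $A_0=0.9I+0.1\,\mathbf 1\mathbf 1^\top/K$.

**Theorem 3.6 (Optimality).** Let $K\ge3$, $\mathcal X=\{0,\dots,K\}$ and $A=A_0$, and let $\phi$ be the one-hot map. There are $c,\gamma,\kappa>0$, depending only on $K$, with the following property. For all $M,N$, there are two models satisfying Assumptions 3.1 and 3.4 with $H=I$ such that every estimator $\hat f$ satisfies

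$$\Pr\big(\operatorname{dist}(\hat f,f^\natural)\ge c\,\varepsilon(M,N)\big)\ge1/4$$

under one of them. The same holds for $\operatorname{err}(\hat h)-\min_h\operatorname{err}(h)$.

The proof is in Appendix D. In the worst case, a budget of $N^{0.99}$ annotations leaves a constant error, while any budget $N^{1-o(1)}$ gives consistency.

## 4. DCC with Hard Clusters: No Geometric Regularization

### 4.1 Constant Confusion

For hard memberships,

$$\mathbb E[\phi(x_i)\otimes U_{i,r}]=\sum_kFe_k\otimes(We_k)^{\otimes r}.$$

We therefore choose $(F^\star,W^\star)\in\mathcal W^2$ to minimize

$$
\sum_{r=1}^2\Big\|\frac1n\sum_{i\in I_1}\phi(x_i)\otimes U_{i,r}-\sum_kF'e_k\otimes(W'e_k)^{\otimes r}\Big\|. \tag{6}
$$

**Theorem 4.1 (Square-Root Threshold).** Let the memberships be hard, let $A$ be constant, and let Assumption 3.1 hold.

1. With probability at least $1-\delta$, the estimators given by (6) and (3) satisfy (4) with $\eta=CN_2^{-1/2}$. The constants depend only on $K,\gamma,\delta$.
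2. For $K\ge3$, Theorem 3.6 holds for two hard models, with $\min\{1,N_2^{-1/2}\}$ in place of $\varepsilon(M,N)$.
3. For $K\ge3$, there are two fixed models of this kind with the same law of $(x_{i_t},x_{j_t},y_t)$ and no optimal clustering rule in common.

See Appendix E. By part 3, the population version of the criterion of Nguyen et al. has the same minimizers in two models that require different answers. This is so although every sample is an anchor. The same holds for any per-pair loss with a regularizer computed from the features and fitted parameters. This is why (5) and (6) multiply annotations that share a sample.

### 4.2 Instance-Dependent Confusion

**Assumption 4.2 (Smooth Confusion).** The memberships are hard, with $\Pr(m=e_k)\ge\gamma$. The features have a density between $\gamma$ and $1/\gamma$ on $[0,1]^p$. The entries of $f^\natural$ and $A(\cdot)$ have $\beta$-Hölder norm at most $1/\gamma$, where $\beta>0$ is known. Finally, $A_{kk}(x)\ge2/3+\gamma$ for all $k,x$.

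The constant $2/3$ is used to name the clusters consistently across the feature space.

**Theorem 4.3 (Two-Thirds-Power Threshold).** Let $K\ge2$. Under Assumptions 3.1 and 4.2, there is an estimator with

$$\mathbb E\operatorname{dist}(f^\star,f^\natural)\le C\min\{1,N_3^{-\beta/(2\beta+p)}\},$$

where $C$ depends only on $K,d,p,\beta,\gamma$. Conversely, for a suitable $\phi$ and all sufficiently small $\gamma$, the worst-case risk of every estimator is at least a constant multiple of this rate.

The estimator and proof are in Appendix F. At $M=N$, this is the minimax rate for $N$ clean class labels (Stone, 1982).

## 5. Related Work

The closest work is Nguyen et al. (2023), whose annotation model and volume objective we use. Wu et al. (2020) also learn a transition matrix from noisy similarity labels. The training step (3) follows the unbiased correction of Natarajan et al. (2013).

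Exact volume-based identifiability is due to Fu et al. (2015) and Lin et al. (2015). Lemma C.1 quantifies the argument of Fu et al. Barbarino et al. (2025) prove robustness when every data point is perturbed by at most $\epsilon$. Their error is $O(\sqrt\epsilon)$ under an expanded SSC and $O(\epsilon)$ under separability. Averaging each sample's annotations gives $\epsilon$ of order $\sqrt{N\log N/M}$. Our rate is smaller than this by a factor $\log^2N$ when $M\ge N\log N$, and it still vanishes when $M=N$. Chen et al. (2021) give finite-sample SSC results for long documents. Li et al. (2026) treat points drawn uniformly from a simplex.

Identification from three conditionally independent views is classical (Kruskal, 1977; Allman et al., 2009). Anandkumar et al. (2014) apply it to three-stars in networks, and Liu et al. (2023) apply it to three noisy labels per instance. The use of a covariate as one view goes back to Hui and Walter (1980); see also Hanada and Futami (2026). Section 4 builds on these ideas. Its contributions are the thresholds and matching rates for random pairs. Yu and Liu (2026) use subgraph moments to estimate entropy from complete pairwise judgments with a known channel.

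Chebyshev polynomials and moment matching are standard tools in functional estimation (Wu and Yang, 2019). Han et al. (2018) use local moment matching. A factor $(\log N)^{-3/2}$ appears in Carpentier et al. (2021), who estimate a one-dimensional minimum effect under Gaussian noise. Here the noise is unknown and depends on the sample, the observations are dependent, and the target is a simplex.

## 6. Conclusion

Without realizability, the cost of DCC is governed by how many annotations must meet at one sample. Two suffice for hard clusters, and three suffice under smooth instance-dependent confusion. General mixed memberships need a growing number, and volume maximization then attains the optimal rate.

**Limitations.** The number of clusters is fixed, and the constants are not optimized. The results concern global optimizers, and we give no running-time bounds or experiments. Annotation errors are conditionally independent, as in Nguyen et al. Our upper bounds cover realizable models, but the lower bounds use memberships that the features do not determine. Realizable models may admit faster rates. Instance-dependent confusion is treated only for hard clusters.

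## A. Proof of Lemma 3.2

The numbers of kept annotations on different ordered pairs are independent Poisson variables with mean $D/n$. Hence the $L_i$ are independent $\mathsf{Poisson}(D)$ variables, and the partners are independent and uniform on $I_3$. Given $(x_i,m_i)$, the $v_{it}$ are i.i.d., have norm at most one, and have mean $G_na_i$.

The falling factorial satisfies $\mathbb E(L_i)_r=D^r$ and $\mathbb E(L_i)_r^2\le C(D^r+D^{2r})$. These give the claims about $U_{i,r}$.

For bounded i.i.d. $X_t$, we have $\mathbb E\prod_{t\le L_i}(1+X_t)=e^{D\mathbb EX_1}$. Apply this with $X_t=\mathrm i\langle\omega,v_{it}\rangle/D$ and with $X_t=\langle\omega,v_{it}\rangle^2/D^2$. ∎

## B. Proof of Lemma 3.3

If $N_1$ is below a constant, (4) is trivial. Otherwise the number of training samples, which is $\mathsf{Binomial}(n,1-e^{-D})$, is at least $cN_1$ with probability at least $1-\delta/3$. Put $T=(W^\star)^+W$. The training samples are conditionally i.i.d., with $\|\tilde m\|\le1/\gamma_0$ and $\mathbb E[\tilde m\mid x,m]=Tm$.

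Let $g=Tf^\natural$, $\ell_f=\|f-g\|_{L_2}$ and $b^2=R_{\mathcal F}/N_1$. The variable

$$X_f=\|f(x)-\tilde m\|^2-\|g(x)-\tilde m\|^2$$

is bounded, has mean $\ell_f^2$, and has variance at most $C\ell_f^2$. Bernstein's inequality and a union bound over the cover show that, with probability at least $1-\delta/3$, its sample average satisfies

$$|\bar X_f-\ell_f^2|\le C(\ell_fb+b^2)\quad\text{for all }f\in\mathcal F .$$

Passing from the cover to $\mathcal F$ costs only $O(1/N)=O(b^2)$. Since $\bar X_{f^\star}\le\bar X_f$, completing squares gives $\ell_{f^\star}\le\inf_f\ell_f+Cb$. The first bound follows from $\|g-\Pi f^\natural\|_{L_2}\le\eta$.

Next write $[\tilde m]_{h(x)}=\sum_k\tilde m_k\mathbb 1\{h(x)=k\}$. By symmetrization, contraction and the VC bound, the sample averages of these variables have expected uniform deviation $O(\sqrt{R_{\mathcal H}/N_1})$. Their means are within $\eta$ of $\mathbb E[\Pi m]_{h(x)}$. Markov's inequality gives the second bound. ∎

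## C. Proof of Theorem 3.5

Write $\Lambda=\log(e+s)$ and $\varepsilon=\varepsilon(M,N)$. We may assume that $N$ exceeds a large constant and that $\varepsilon$ is below a small constant, since otherwise (4) is trivial. Then $\log N/\Lambda$ exceeds any prescribed constant. In particular $M\ge N^{3/4}$, so

$$\tau_1\le C(\varepsilon+N_1^{-1/2}). \tag{7}$$

Condition on the samples in $I_3$, on the event $W\in\mathcal W$.

**The truth is feasible.** By Lemma 3.2 and Chebyshev's inequality, $W$ and the law of $m$ satisfy the first constraint in (5) with probability at least $1-\delta/4$.

For $\|\omega\|\le\Omega$, we have $\mathbb E|Z_i(\omega)|^2\le N^{1/16}$. Truncation therefore introduces a bias of at most $N^{-3/16}\le\tau/2$. By Hoeffding's inequality, $\hat\psi(\omega)$ is within $\tau/2$ of its mean except with probability $4e^{-cN^{1/4}}$. Since $|\mathcal N|\le N^{Cd}$, the truth is feasible with probability at least $1-\delta/2$. We work on this event.

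Put $T=(W^\star)^+W$, which is bounded, and let $m^\star\sim\mu^\star$. We show that $T$ nearly preserves sums, does not shrink volume by much, and nearly keeps $H$ nonnegative.

**Volume and column sums.** Let $\Sigma=\mathbb E[mm^\top]$ and $\Sigma^\star=\mathbb E[m^\star m^{\star\top}]$. Since $\|F\xi\|^2\le\xi^\top\Sigma\xi$, we have $\Sigma\succeq\gamma_0^2I$. The first constraint gives

$$T\,\mathbb Em=\mathbb Em^\star+O(\tau_1),\qquad T\Sigma T^\top=\Sigma^\star+O(\tau_1).$$

Optimality gives $\det\Sigma^\star\ge\det\Sigma$. Thus $|\det T|\ge1-C\tau_1$, and $T^{-1}$ is bounded. The identities $\Sigma\mathbf 1=\mathbb Em$ and $\Sigma^\star\mathbf 1=\mathbb Em^\star$ give $T\Sigma(T^\top\mathbf 1-\mathbf 1)=O(\tau_1)$. Hence $T^\top\mathbf 1=\mathbf 1+O(\tau_1)$.

**Band-limited tests.** Fix $k$, and put $X=[Tm]_k$ and $X^\star=m^\star_k\in[0,1]$. The characteristic functions of $Wm$ and $W^\star m^\star$ are 1-Lipschitz, so they differ by at most $4\tau$ on the ball of radius $\Omega$. The $k$th row of $(W^\star)^+$ has norm at most $1/\gamma_0$. Consequently,

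$$|\mathbb Ee^{\mathrm i\theta X}-\mathbb Ee^{\mathrm i\theta X^\star}|\le\min\{4\tau,C|\theta|\}\qquad\text{for }|\theta|\le\gamma_0\Omega .$$

Let $q$ be entire of exponential type at most $\gamma_0\Omega$, with $q'$ bounded and integrable on $\mathbb R$. The Paley–Wiener theorem applied to $q'$ gives

$$q(z)-q(0)=\int_{-\gamma_0\Omega}^{\gamma_0\Omega}\chi(\theta)\,\frac{e^{\mathrm i\theta z}-1}{\mathrm i\theta}\,d\theta,\qquad|\chi|\le\|q'\|_{L_1}.$$

Since $\Omega\le N$, it follows that

$$|\mathbb Eq(X)-\mathbb Eq(X^\star)|\le C\tau\log N\,\|q'\|_{L_1}. \tag{8}$$

**A test that detects negative values.** Let $S(z)=\int_0^z(\sin t/t)^2dt$. This function is odd, increasing and of exponential type 2. For $z\ge0$,

$$\tfrac12\min\{z,1\}\le S(z)\le2\min\{z,1\}.$$

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, where $1\le r\le\log N$. Define

$$b=\frac{\gamma_0\Omega}{4r},\qquad g(z)=1-\frac{S(bz)}{S(b)},\qquad q(z)=\mathsf T_r(g(z))^2 .$$

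Then $q$ has type at most $4rb=\gamma_0\Omega$. It is nonnegative on $\mathbb R$ and at most one on $[0,1]$.

The function $g$ is monotone, with $|g|\le B:=5/\min\{b,1\}$. The polynomial $\mathsf T_r^2$ has $2r$ monotone pieces and is at most $(2B)^{2r}$ on $[-B,B]$. Hence $\|q'\|_{L_1}\le(4B)^{2r}$.

Since $\Omega\asymp\log N/\sqrt s$, we have $b\ge c/\sqrt s$. Therefore $4B\le e^{C_1\Lambda}$ for a constant $C_1\ge1$ that does not depend on $r$. Choose

$$r=\Big\lfloor\frac{\log N}{32C_1\Lambda}\Big\rfloor .$$

Then $\|q'\|_{L_1}\le N^{1/16}$, and (8) gives $\mathbb Eq(X)\le2$.

By the initial reduction, $r^2\ge8/\sqrt\kappa$. Put

$$\eta_1=\frac{8}{\sqrt\kappa\,r^2\max\{1,b\}}\le C\varepsilon ,$$

so that $b\eta_1\le1$. For $z\le-\eta_1$,

$$g(z)\ge1+\frac{\eta_1\max\{1,b\}}4=1+\frac{2}{\sqrt\kappa\,r^2}.$$

Since $\mathsf T_r(1+t)\ge1+r^2t$ for $t\ge0$, we have $q(z)\ge4/\kappa$ there. Markov's inequality gives $\Pr(X\le-\eta_1)\le\kappa/2$. Applying Assumption 3.4 to each row of $T$ now yields $TH\ge-\eta_1$ entrywise.

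**Putting the bounds together.** Lemma C.1 gives $\min_\Pi\|T-\Pi\|\le C(\eta_1+\tau_1)$. The theorem follows from (7) and Lemma 3.3, applied with failure probability $\delta/4$.

If the columns $z$ of $H$ only lie in the support, fix $\eta_0>0$ and use $\kappa=\min_z\Pr(\|m-z\|\le\eta_0)>0$. The same argument gives $TH\ge-\eta_1-C\eta_0$. This adds $C\eta_0$ to the error, with $C$ independent of $\kappa$, and $\eta_0$ is arbitrary. ∎

### C.1 Supporting lemma

**Lemma C.1.** Let $H$ satisfy the SSC, and let $\|T\|\le L$. Suppose that $TH\ge-\eta$, $\|T^\top\mathbf 1-\mathbf 1\|\le\eta$ and $|\det T|\ge1-\eta$. Then $\min_\Pi\|T-\Pi\|\le C\eta$, where $C$ depends only on $H$ and $L$.

*Proof.* We may take $\eta$ small. Add $\mathbf 1(\mathbf 1-T^\top\mathbf 1)^\top/K$ to $T$, and then replace $T$ by $(T+2\eta\mathbf 1\mathbf 1^\top)/(1+2K\eta)$. These steps move $T$ by $O(\eta)$ and give

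$$TH\ge0,\qquad T^\top\mathbf 1=\mathbf 1,\qquad|\det T|\ge1-C\eta .$$

By duality, the first SSC condition says that $H^\top t\ge0$ implies $\|t\|\le\mathbf 1^\top t$. Hence $P=\{b:H^\top b\ge0,\ \mathbf 1^\top b=1\}$ is a polytope in the unit ball. The rows of $T$ are $c_kb_k^\top$ with $b_k\in P$, $c_k>0$ and $\sum_kc_k=K$. Since $\prod_kc_k\le1$, we have $|\det[b_1,\dots,b_K]|\ge1-C\eta$.

Write $b_k=\mathbb EV_k$ for independent random vertices $V_k$ of $P$, and put $V=[V_1,\dots,V_K]$. Hadamard's inequality gives $|\det V|\le1$, with equality only if $V$ is orthogonal. In that case $H=V(V^\top H)$ with $V^\top H\ge0$, so $V$ is a permutation. There are finitely many other values of $V$, and they have $|\det V|\le1-c$.

By multilinearity, $\mathbb E|\det V|\ge1-C\eta$. So $V$ is a permutation except with probability $O(\eta)$, and some permutation $[e_{\pi(1)},\dots,e_{\pi(K)}]$ has probability at least $1/(2K!)$. Changing only its $k$th column produces a matrix that is not a permutation. Independence therefore gives $\Pr(V_k\ne e_{\pi(k)})=O(\eta)$.

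Thus $b_k=e_{\pi(k)}+O(\eta)$. Finally, $\sum_kc_kb_k=\mathbf 1$ gives $c_k=1+O(\eta)$. ∎

## D. Proof of Theorem 3.6

**Two separated targets.** Define the skew-symmetric matrix $J$ by

$$Jm=(m_2-m_3,\ m_3-m_1,\ m_1-m_2,\ 0,\dots,0)^\top .$$

For small $\epsilon>0$, let $Q=e^{\epsilon J}$. This matrix is orthogonal, fixes $\mathbf 1$, and commutes with $A_0$. Let $x$ be uniform on $\mathcal X$, and put

$$
f(k)=\tfrac12(e_k+\bar e)\ \ (k\ge1),\qquad
f(0)=e^{-\epsilon J/2}\big(\tfrac14(e_1+e_2)+\tfrac12\bar e\big),\qquad f'=Qf. \tag{9}
$$

Every model with $A=A_0$ and one of these targets satisfies Assumption 3.1. Since $Je_1\ne0$, and a nontrivial relabeling moves $f$ by a constant, $\operatorname{dist}(f,f')\ge c\epsilon$.

In both models, a rule with small excess error must give distinct labels to $1,\dots,K$. At $x=0$, the target $f$ prefers cluster 2 and $f'$ prefers cluster 1, each with margin $\epsilon/4+O(\epsilon^2)$. So no rule has excess error below $c\epsilon$ in both models.

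By the two-point testing bound, it suffices to realize these targets with $\epsilon\asymp\varepsilon(M,N)$ so that the observations have total variation distance at most $1/2$.

**The membership laws.** For small constants $\rho_0,c_0$, put

$$\Lambda=\log(e+s),\qquad\rho=\rho_0\min\{1,\sqrt s\},\qquad r=\Big\lceil\frac{8\log N}{\Lambda}\Big\rceil,\qquad\epsilon=\frac{c_0\rho}{r^2}.$$

Since $\Lambda\le2\log N$, we have $\epsilon\asymp\varepsilon(M,N)$.

Take $\mu_k,\mu_k'$ from Lemma D.1. Let $V$ have the means of the $\mu_k$ as its columns. Since $V=I+O(\rho)$ has unit column sums, $w(x)=V^{-1}f(x)$ is a probability vector with entries at least $1/(4K)$.

Given $x$, draw $m$ from $\sum_kw_k(x)\mu_k$ in the first model and from $\sum_kw_k(x)\mu_k'$ in the second. The targets are $f$ and $Qf$. Each vertex has probability at least $1/(8K)$, so Assumption 3.4 holds with $H=I$.

**The observations are close.** In the first model, replace every $a_i$ by $Qa_i=A_0Qm_i$. This preserves all inner products. Lemma D.2(b) now applies to the two models.

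The number $\deg_i$ of annotations involving $i$ is $\mathsf{Binomial}(M,2/N)$, so $\mathbb E\binom{\deg_i}{l}\le(2M/N)^l/l!$. Jensen's inequality gives

$$\mathrm{TV}\le N\Big(\sum_{l>r}\frac{\lambda^l}{l!}\Big)^{1/2},\qquad\lambda=\frac{C\rho^2M}{N}\le e^{-\Lambda}\log N,$$

provided $\rho_0$ is small. For $l>r$, we have $e\lambda/l\le e\Lambda e^{-\Lambda}/8\le e^{-\Lambda/2}/4$. The sum is therefore at most $e^{-r\Lambda/2}\le N^{-4}$. Hence $\mathrm{TV}\le1/N$. ∎

### D.1 Supporting lemmas

**Lemma D.1.** Let $0<\rho\le1$, $r\ge1$ and $\epsilon\le c\rho/r^2$. There are probability measures $\mu_k,\mu_k'$ on $\Delta_k=e_k+\rho(\Delta-e_k)$, each with mass at least $1/2$ at $e_k$, such that

$$\int q(Qm)\,d\mu_k=\int q(m)\,d\mu_k'\qquad\text{for all polynomials $q$ of degree at most $r$.}$$

*Proof.* Work with polynomials on the hyperplane $\mathbf 1^\top m=1$, under the supremum norm on $\Delta_k$. On a convex body of minimal width $w$, a polynomial of degree at most $r$ satisfies $\|\nabla q\|_\infty\le4r^2\|q\|_\infty/w$ (Wilhelmsen, 1974).

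The operator $\mathcal Jq=\langle\nabla q,Jm\rangle$ does not raise the degree, and it has norm at most $Cr^2/\rho$. Since $q\circ Q=e^{\epsilon\mathcal J}q$, we obtain $\|q\circ Q-q\|_\infty\le\|q\|_\infty$ for small $c$.

Consider measures of the form $\frac12\delta_{e_k}+\frac12\pi$, where $\pi$ is a probability measure on $\Delta_k$. Their moment vectors, with and without the rotation $Q$, form two compact convex sets. If these sets were disjoint, some $q$ would satisfy

$$\int q\circ Q\,d\mu<\int q\,d\mu'$$

for all such $\mu,\mu'$. This $q$ is nonconstant, so we may normalize its range on $\Delta_k$ to $[-1,1]$. Put the free half of $\mu$ at a maximizer of $q$, and the free half of $\mu'$ at a minimizer. Then $\int q\,d\mu-\int q\,d\mu'=1$. Replacing $q$ by $q\circ Q$ in the first integral loses at most one, which is a contradiction. ∎

**Lemma D.2.** Fix the annotated pairs. Consider two laws for the labels in (2), generated by independent vectors $a_i$ and by independent vectors $a_i'$. Assume that all these vectors lie in $\Delta$ and have entries at least $1/(20K)$.

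(a) Suppose $a_i$ and $a_i'$ have equal moments of all orders below $r$. Suppose each has $K$ atoms with weights at least $1/(4K)$, and corresponding atoms and weights differ by at most $\epsilon_i$. Then

$$\mathrm{KL}\le C\sum_i\epsilon_i^2\deg_i\mathbb 1\{\deg_i\ge r\}.$$

(b) Suppose $a_i$ and $a_i'$ are mixtures with common weights. Suppose corresponding components have equal moments through order $r$ and lie in a common set of diameter $O(\rho)$. Then

$$\mathrm{TV}\le\sum_i\Big(\sum_{l>r}\binom{\deg_i}{l}(C\rho^2)^l\Big)^{1/2}.$$

*Proof.* All Bernoulli parameters lie in $[c,1-c]$, even when vectors from the two models are combined.

(a) The conditional probability of any label pattern is a polynomial of degree at most $\deg_i$ in $a_i$. By independence, we may therefore give $a_i'$ the law of $a_i$ whenever $\deg_i<r$, without changing the law of the labels.

Now reveal all atom indices, which can only increase the divergence. Each remaining sample contributes $O(\epsilon_i^2)$ through its index. Given the indices, each label contributes $O(\epsilon_i^2)$ for each of its endpoints $i$ with $\deg_i\ge r$. Summing gives the bound.

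(b) Replace $a_i$ by $a_i'$ one index at a time. At step $i$, condition on all other vectors and on the mixture component. The labels involving $i$ have parameters $p_t(a)$ that are linear in the value $a$ of the $i$th vector.

Fix a point $a^0$ in the support of one of the two components. Relative to the label law at $a^0$, the likelihood ratio is $\prod_t(1+\theta_t(a)Y_t)$. Here the $Y_t$ are the standardized labels, and $\theta_t$ is affine with $\theta_t^2\le C\rho^2$.

Expand this ratio in the orthonormal products $\prod_{t\in E}Y_t$. In the difference of the two mixtures, the coefficient of $E$ vanishes if $|E|\le r$. Otherwise its square is at most $4(C\rho^2)^{|E|}$. Total variation is at most half the $L_2$ norm of this difference. Summing over $i$ proves the claim. ∎

## E. Proof of Theorem 4.1

**Part 1.** We may assume that $N_2$ exceeds a large constant. By Lemma 3.2, the objective (6) at $(F,W)$ is at most $\zeta=CN_2^{-1/2}$ with probability at least $1-\delta/2$. The fitted and true tensors then differ by at most $2\zeta$.

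Put $T=(W^\star)^+W$, and apply $(W^\star)^+$ to every mode except the first. For all $j,l\in[K]$,

$$
\sum_kT_{jk}Fe_k=F^\star e_j+O(\zeta),\qquad
\sum_kT_{jk}T_{lk}Fe_k=\mathbb 1\{j=l\}F^\star e_j+O(\zeta).
$$

Since $\sigma_K(F)\ge\gamma_0$, it follows that

$$T_{jk}^2-T_{jk}=O(\zeta),\qquad T_{jk}T_{lk}=O(\zeta)\quad(j\ne l).$$

So $T$ is within $O(\zeta)$ of a zero-one matrix with at most a single one in each column. Each row contains a one, because $\|F^\star e_j\|\ge\gamma_0$. That matrix is therefore a permutation, and Lemma 3.3 applies.

**Parts 2 and 3.** Use $A=A_0$ and hard memberships with the targets in (9). In the first model, replace $a_i$ by $Qa_i$ as before. Given $x_i$, the vectors in the two models then have the same mean $A_0Qf(x_i)$. Hence a single annotation has the same law in both models. Fixing a small $\epsilon$ proves part 3.

The atoms and weights differ by $O(\epsilon)$. Also,

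$$\mathbb E[\deg_i\mathbb 1\{\deg_i\ge r\}]\le\mathbb E(\deg_i)_r\le(2M/N)^r. \tag{10}$$

For $M\le N$, Lemma D.2(a) with $r=2$ gives $\mathrm{KL}\le C\epsilon^2N_2$. For $M>N$, revealing all memberships gives the same bound. Take $\epsilon=c\min\{1,N_2^{-1/2}\}$. Pinsker's inequality and the separation established in Appendix D prove part 2. ∎

## F. Proof of Theorem 4.3

### F.1 Upper bound

We may assume $N_3\ge1$. Put $w_k(x)=GA(x)e_k$ and

$$\Theta_r(x)=\sum_kf^\natural_k(x)\,w_k(x)^{\otimes r},\qquad r=1,2,3 .$$

**Estimating the moments.** Given the samples in $I_3$, the regression function of $U_{i,r}$ on $x_i$ is $\Theta_r$ with $G_n$ in place of $G$. It has bounded $\beta$-Hölder norm. The conditional variance is at most $Cn/N_3$.

Partition the cube into cells of side $h\asymp N_3^{-1/(2\beta+p)}$. In each cell, fit a polynomial of degree $\lceil\beta\rceil-1$ to the $U_{i,r}$, $i\in I_1$, by least squares. Clip the entries to $[-1,1]$, and call the result $\hat\Theta_r$.

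In rescaled coordinates, a cell's Gram matrix divided by $nh^p$ has a mean with eigenvalues in $[c,C]$. By Chebyshev's inequality, it is close to this mean except with probability $O(1/(nh^p))$. When it is close, the fit has bias $O(h^\beta)$ and variance $O(1/(N_3h^p))$. Including the error in $G_n$, we obtain

$$\mathbb E\|\hat\Theta_r-\Theta_r\|_{L_2}^2\le Ch^{2\beta}.$$

Similarly, $\hat\Gamma=n^{-1}\sum_{i\in I_1}\phi(x_i)U_{i,1}^\top$ satisfies $\mathbb E\|\hat\Gamma-GG^\top\|^2\le C/N_1$.

**The estimator.** Consider $G'\in\mathcal W$, a map $f'$ into $\Delta$, and column-stochastic $A'(\cdot)$. Require $f'$ and $A'$ to obey the smoothness and diagonal bounds of Assumption 4.2. This parameter set is compact. Let $\Theta_r'$ denote the corresponding moments, and let $(G^\star,f^\star,A^\star)$ minimize

$$\|G'G'^\top-\hat\Gamma\|+\sum_{r\le3}\|\Theta_r'-\hat\Theta_r\|_{L_2([0,1]^p)} .$$

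Define

$$\zeta(x)=\sum_{r\le3}\|\Theta_r^\star(x)-\Theta_r(x)\|,\qquad
\bar\zeta=\|G^\star G^{\star\top}-GG^\top\|+\|\zeta\|_{L_2}.$$

The truth is a candidate, so $\mathbb E\bar\zeta\le Ch^\beta$. The event $M'>M$ adds only $O(e^{-cM})=O(h^\beta)$ to the risk. It remains to prove $\operatorname{dist}(f^\star,f^\natural)\le C\bar\zeta$, and we may assume that $\bar\zeta$ is below a small constant.

Put $w_k^\star(x)=G^\star A^\star(x)e_k$. By diagonal dominance, the matrices $GA(x)$ and $G^\star A^\star(x)$ are uniformly well conditioned. The rows of their pseudoinverses give bounded linear forms with $\ell_k(w_l)=\ell_k^\star(w_l^\star)=\mathbb 1\{k=l\}$. For every polynomial $q$ of degree at most three with bounded coefficients,

$$\Big|\sum_kf_k^\natural(x)q(w_k(x))-\sum_kf_k^\star(x)q(w_k^\star(x))\Big|\le C\zeta(x). \tag{11}$$

**An unmatched atom has small weight.** Fix a small constant $c_1$. Suppose $w_k(x)$ is at distance at least $c_1$ from every $w_l^\star(x)$. We claim that $f_k^\natural(x)\le C\zeta(x)$.

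Consider the polynomials $\ell_j^\star\ell_l^\star$ for $j\ne l$, the polynomial $\sum_l\ell_l^\star-1$, and the coordinates of $u-\sum_l\ell_l^\star(u)w_l^\star$. Their common zeros are exactly the points $w_l^\star$. By compactness, one of them has absolute value at least $c$ at $w_k$, uniformly over the admissible matrices. Multiply it by $\ell_k$ and apply (11) to obtain the claim. The claim also holds with the two models exchanged.

**One permutation works everywhere.** Suppose $a,a'\in\Delta$ have $a_k,a_l'\ge2/3+\gamma$. If $k=l$, then $\langle a,a'\rangle\ge4/9+\gamma$. If $k\ne l$, then

$$\langle a,a'\rangle\le a_k(1-a_l')+(1-a_k)a_l'\le4/9 .$$

Therefore $w_k(x)^\top(GG^\top)^+w_l(x')$ decides whether $k=l$, with a gap of $\gamma$. The same holds in the fitted model. The pseudoinverse is uniformly continuous on the relevant compact set of rank-$K$ matrices. For small $c_1$ and $\bar\zeta$, we conclude:

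> If two true atoms are within $c_1$ of two fitted atoms, respectively, then the true atoms have the same class exactly when the fitted atoms do.

For each $k$, the set $\{f_k^\natural\ge\gamma/2\}$ has probability at least $\gamma/2$. It therefore contains a point $x^{(k)}$ with $\zeta(x^{(k)})\le C\bar\zeta$. By the preceding claim, $w_k(x^{(k)})$ is within $c_1$ of some $w^\star_{\pi(k)}(x^{(k)})$.

The displayed statement shows that $\pi$ is injective. Relabel the fitted model so that $\pi$ is the identity. Applying the statement again, with $w_k(x^{(k)})$ as one of the true atoms, gives

$$\|w_k(x)-w_l^\star(x)\|\ge c_1\qquad\text{for all }x\text{ and all }k\ne l .$$

**Comparing the weights.** Fix $x$ and $k$. If $\|w_k-w_k^\star\|\ge c_1$, both atoms are unmatched, so both weights are $O(\zeta(x))$.

Otherwise, $\alpha=\ell_k^\star(w_k)$ and $\alpha^\star=\ell_k(w_k^\star)$ both equal $1+O(\|w_k-w_k^\star\|)$ and exceed $1/2$. Hence there is an affine function $g$ with bounded coefficients such that $g(w_k)=1/\alpha$ and $g(w_k^\star)=1/\alpha^\star$. The cubic $g\ell_k\ell_k^\star$ equals one at these two atoms and vanishes at all the others.

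In both cases, (11) gives $|f_k^\star(x)-f_k^\natural(x)|\le C\zeta(x)$. Integrating proves the upper bound.

### F.2 Lower bound

Let $O_\theta$ rotate the first two coordinates by $\theta$. For small $\theta$, put

$$b_\theta=O_\theta^\top\mathbf 1,\qquad A_\theta=A_0O_\theta\operatorname{diag}(b_\theta)^{-1},\qquad[f_\theta]_k=[b_\theta]_k^2/K .$$

Then $A_\theta$ is column-stochastic, with entries at least $1/(20K)$ and diagonal entries at least $0.8$. Also $f_\theta\in\Delta$ and $\|f_\theta-\bar e\|\asymp|\theta|$. The second moment

$$A_\theta\operatorname{diag}(f_\theta)A_\theta^\top=A_0A_0^\top/K$$

does not depend on $\theta$. Multiplying by $\mathbf 1$ shows that the first moment does not either.

Let $x$ be uniform. Take a base model with $A=A_0$ and a smooth target whose entries are at least $1/(2K)$. Choose the target to equal $\bar e$ on $[0,1/2]^p$, and to equal $(e_k+\bar e)/2$ on disjoint cubes $E_1,\dots,E_K$ elsewhere. Put $\phi_k=\mathbb 1_{E_k}$.

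Partition $[0,1/2]^p$ into cells of side $h\asymp\min\{1,N_3^{-1/(2\beta+p)}\}$. In each cell, let $\theta(x)$ be either zero or a rescaled smooth bump of height $c_0h^\beta$ supported in the cell's interior. Use $(f_{\theta(x)},A_{\theta(x)})$ there. For small $c_0$ and $\gamma$, all models in this hypercube satisfy both assumptions.

The cubes $E_k$ fix the labeling. Thus two targets that differ on a fraction $t$ of the cells are at distance of order $h^\beta\sqrt t$.

Consider two models that differ in one cell. For $M\le N$, Lemma D.2(a) with $r=3$ and (10) give

$$\mathrm{KL}\le Cc_0^2h^{2\beta+p}N_3\le1/2 .$$

For $M>N$, use the same targets with $A=A_0$ throughout. Revealing all memberships gives the same bound.

By Pinsker's inequality and Assouad's lemma, every procedure misidentifies a constant fraction of the cells in expectation under some model in the hypercube. Apply this to the model whose target is nearest to a given estimator. The estimator's worst-case risk is then at least $ch^\beta$. ∎
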